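# Nearly Instance-Optimal Ensemble Selection from Binary and Pairwise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidates for an ensemble often succeed and fail together, so evaluating a few of them on a task says much about the rest. We determine how many queries this dependence can save, for every task distribution. The answer comes from a problem about a single task. Let $\mathrm{Pred}(\alpha)$ be the expected number of queries needed to predict, with mean squared error $\alpha$, how any two near-optimal committees compare on that task. Separating committees at gap $\Delta$ then costs $\sup_\alpha \alpha\,\mathrm{Pred}(\alpha)/\Delta^2$ queries. This holds up to a term of order $m/\Delta$, where $m$ is the number of candidates, and factors polylogarithmic in the accuracy, the confidence, and the number of committees. The lower bound applies to every adaptive algorithm, and a multilevel estimator attains it.

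For binary feedback, it follows that the joint entropy of the candidates can replace their number in the leading term. The predictors can be learned at an extra cost that grows as $1/\varepsilon$, and some learning cost is unavoidable. We also give a polynomial-time greedy algorithm that needs no prior information, allows exact ties, and pays for a minimum spanning tree of the candidates' disagreements. This answers a question of Neoh et al. (2026). For pairwise feedback, we prove a corresponding characterization at high confidence.

## 1 Introduction

A team choosing among a thousand fine-tuned models rarely faces a thousand unrelated options. Many of the models share a base model or training data, and they repeat one another's mistakes. After a few have been graded on a problem, the grades of the others are often easy to guess.

Consider three pools of $m$ candidates, each of whom solves half of the tasks. In the first, outcomes are independent. In the second, every candidate is a copy of one of two independent originals. In the third, a task consists of $r$ fair bits, and the $m=2^r-1$ outcomes are their nonempty parities. Certifying that a candidate is within $\varepsilon$ of the best takes order $m/\varepsilon^2$ queries in the first pool. We show that about $1/\varepsilon^2+m/\varepsilon$ queries suffice in the other two. Yet the first and third pools have the same success rates and the same pairwise agreement rates.

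Neoh et al. (2026) introduced a model of ensemble selection in which every correctness bit or comparison is charged. They showed that agreement makes two candidates cheaper to compare. They asked whether agreement among many candidates can be exploited when ties are allowed and all queries are counted. We study a stronger form of that question:

> *Given an arbitrary joint distribution of outcomes, how many queries does the best reliable algorithm need to select a near-optimal committee?*

### 1.1 Our Contributions

**Binary feedback.** We characterize the query cost on every distribution through the cost of prediction on one task (Theorem 3.1). The main step turns an arbitrary selection algorithm into a predictor. The algorithm only has to learn about averages, and it may spend very few queries on each task. Nevertheless, repeating its typical behavior on a *single* task reconstructs the relevant outcomes on that task. Conversely, a sequence of increasingly accurate predictors gives a selection algorithm. This simple use of dependence is therefore nearly optimal among all adaptive methods.

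**Explicit bounds and algorithms.** The characterization gives a bound in terms of joint entropy (Corollary 3.2). An algorithm that does not know the distribution can compete with any library of predictors (Theorem 3.3). A polynomial-time version attains coverage $(1-1/e)\mathrm{OPT}_k-\varepsilon$ (Theorem 3.5). Its leading term depends on the weight of a spanning tree of disagreements, and this dependence is tight up to logarithms (Proposition 3.6).

**Pairwise feedback.** Here a committee is judged against its strongest rival, so the objective is not an average. A minimax argument extracts from any algorithm a family of linear inequalities that certifies its answer. The query cost is governed by the certificate that is cheapest to predict (Theorem 4.2).

### 1.2 Related Work

The closest work, besides Neoh et al. (2026), is that of Saad et al. (2023) on best-arm identification with dependent arms, which is the case $k=1$. For a unique best arm and means $\mu_a$, their bound is, up to logarithms,

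$$\sum_{a\text{ suboptimal}}\ \min_{b:\,\mu_b>\mu_a}\left\{\frac{\mathrm{Var}(u_a-u_b)}{(\mu_b-\mu_a)^2}+\frac1{\mu_b-\mu_a}\right\}.\tag{1}$$

They leave open a sharp lower bound for general covariance structures. Our lower bound covers every joint law of Bernoulli arms, and it is nearly tight when queries within a task may be adaptive. The parity example shows that covariances alone do not determine the cost. Kuang & Xia (2026) also exploit correlation within tasks to identify the best models.

Instance optimality for independent arms was studied by Chen et al. (2017). Sequential design expresses optimal costs, as the error probability vanishes, through a game between experiments and alternative distributions (Chernoff, 1959; Garivier & Kaufmann, 2016). Our characterization is nonasymptotic and refers only to the given distribution.

Our estimator is multilevel Monte Carlo (Giles, 2008), or equivalently a cascade of prediction-powered estimators (Angelopoulos et al., 2023). We use it within action elimination (Even-Dar et al., 2006). Schaden & Ullmann (2020) and Cowen-Breen et al. (2026) optimize fixed allocations to subsets of variables for a given covariance matrix. We compare with all adaptive algorithms on each distribution.

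Several proof steps adapt known ideas. Conditioning on a likely answer follows work on multiple correct answers (Degenne & Koolen, 2019). The recurrence in Lemma A.3 is familiar from greedy approximation (DeVore & Temlyakov, 1996). The entropy argument resembles correlation rounding (Raghavendra & Tan, 2012), and the nets in Theorem 3.5 are a form of chaining (Dudley, 1967).

## 2 Model and Objectives

There are $m$ candidates $C=[m]$. For $1\le k<m$, let $\mathcal S_k$ be the set of committees of size $k$. Each task has a hidden *profile* $\omega\in\Omega$, drawn independently from $\mathcal D$. A query returns one bit about one task. Algorithms may randomize and may return to earlier tasks.

**Binary outcomes.** Here $\Omega=\{0,1\}^m$, and a query returns one correctness bit $u_c(\omega)$. Put $U_S=\max_{c\in S}u_c$, with $U_\varnothing=0$. The value of $S$ is its coverage $v(S)=\mathbb E\,U_S$, and $\mathrm{OPT}_k=\max_{S\in\mathcal S_k}v(S)$. A whole profile can be revealed with $B=m$ queries.

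**Pairwise outcomes.** Here a profile is a strict ranking, and a query compares two candidates. Let $G_{S,x}$ indicate that some member of $S$ equals or outranks $x$. The value of $S$ is $\theta(S)=\min_{x\in C}\mathbb E\,G_{S,x}$ (Elkind et al., 2011). Sorting reveals a profile with $B=m\lceil\log_2m\rceil$ queries.

**Query cost.** Throughout, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/100]$. An algorithm is *$(\varepsilon,\delta)$-correct* if, on every distribution, it returns a committee within $\varepsilon$ of the optimal value with probability at least $1-\delta$.

Let $Q^*_{\varepsilon,\delta}(\mathcal D)$ be the least positive integer $N$ such that some $(\varepsilon,\delta)$-correct algorithm, run on $\mathcal D$, halts within $N$ queries with probability at least $1/2$. The algorithm may be designed for $\mathcal D$, but it must be correct everywhere. By Markov's inequality, lower bounds on $Q^*$ also give lower bounds on expected cost. We write

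$$M=\binom mk,\qquad \Lambda=\lceil\log_2(2/\varepsilon)\rceil,\qquad L=\log(M\Lambda/\delta).$$

All implied constants are universal, and $\widetilde O$ hides logarithms of $m$, $1/\varepsilon$, and $1/\delta$.

**Prediction cost.** A *target* is a function $Z:\Omega\to[-1,1]$. A *rule* for a finite family $\mathcal Z$ of targets is a decision tree of queries on one task, of depth at most $2B$. Each leaf carries a guess $\widehat Z\in[-1,1]$ for every $Z\in\mathcal Z$. A *predictor* $P$ is a finite mixture of rules.

Under $\mathcal D$, let $\mathrm{cost}(P)$ be the expected number of queries, and let $\mathrm{err}(P)=\max_{Z\in\mathcal Z}\mathbb E(Z-\widehat Z)^2$. Define

$$\mathrm{Pred}(\mathcal Z,\alpha)=\min\{\mathrm{cost}(P):\mathrm{err}(P)\le\alpha\},\qquad \kappa(\mathcal Z,\Delta)=\sup_{\alpha\ge64\Delta}\alpha\,\mathrm{Pred}(\mathcal Z,\alpha).$$

The minimum exists because there are finitely many trees and conditional means are optimal guesses. An empty family has $\kappa=0$. Dropping the cutoff $64\Delta$ would change $\kappa/\Delta^2$ by at most $64B/\Delta$. Unlike a selection algorithm, a predictor needs no guarantee on any distribution other than $\mathcal D$.

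## 3 Binary Feedback

We first characterize the optimal cost and bound it by entropy. We then remove knowledge of the distribution, and finally give an efficient algorithm. Appendix B contains the proofs.

### 3.1 The cost of selection on every distribution

Let $\mathcal A_\Delta=\{S\in\mathcal S_k:v(S)\ge\mathrm{OPT}_k-\Delta\}$, and let $m_\Delta$ count the candidates that appear in these committees. Put

$$\kappa_\Delta=\kappa\big(\{U_S-U_{S'}:S,S'\in\mathcal A_\Delta\},\Delta\big),\qquad \Gamma=\sup_{\substack{\varepsilon\le\Delta\le1\\|\mathcal A_\Delta|\ge2}}\left[\frac{\kappa_\Delta}{\Delta^2}+\frac{m_\Delta}{\Delta}\right].$$

**Theorem 3.1.** *Fix any $\mathcal D$, and write $Q^*=Q^*_{\varepsilon,\delta}(\mathcal D)$ and $\rho^*=1-\mathrm{OPT}_k$.*

*(i) $Q^*=O(\Lambda^3L\,\Gamma)$.*

*(ii) For every $\Delta\in[\varepsilon,1]$, $\ Q^*+m=\Omega\big(\kappa_\Delta\Delta^{-2}\log(1/\delta)\big)$.*

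*(iii) If also $\rho^*\ge2\varepsilon$ and $m_\Delta\ge2k$, then $Q^*=\Omega\big(\rho^*m_\Delta\Delta^{-1}\log(1/\delta)\big)$.*

For example, suppose that $m\ge2k$, $\mathrm{OPT}_k\le0.9$, and $\varepsilon\le0.05$. Part (iii) at $\Delta=1$ absorbs the additive $m$ in part (ii), so

$$\Omega\big((\Gamma-2k/\varepsilon)\log(1/\delta)\big)\ \le\ Q^*\ \le\ O\big(\Lambda^3\,\Gamma\log(M\Lambda/\delta)\big).$$

For $k=1$, the subtracted term can be dropped. The factor $\log M\le k\log m$ matters at constant confidence and is absorbed when $\delta\le1/M$.

The two terms of $\Gamma$ have different sources.

1. **Estimation.** Correcting the bias of a predictor with error $\alpha$ takes about $\alpha/\Delta^2$ tasks. On each of them we run a predictor with error $\alpha/2$, whose bias we correct in the same way. The most expensive level costs about $\kappa_\Delta/\Delta^2$.
2. **Direct checks.** A candidate might depart from its predicted behavior on a $\Delta$ fraction of tasks. Excluding this takes about $1/\Delta$ evaluations of that candidate.

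For the lower bound, suppose that the queries made so far on a task leave a residual error in some comparison. Tilting $\mathcal D$ along this residual changes which committees are acceptable. A correct algorithm must detect the tilt, so its queries carry information about the residual. Applying them to the same task reduces the error, and we can repeat the argument.

### 3.2 Agreement beyond pairs

Let $H_\Delta$ be the joint entropy, in bits, of the outcomes of the candidates that appear in $\mathcal A_\Delta$.

**Corollary 3.2.** *We have $\kappa_\Delta\le8kH_\Delta$. In particular, if the whole profile has entropy $H$, then*

$$Q^*=O\left(\Lambda^3L\left[\frac{kH}{\varepsilon^2}+\frac m\varepsilon\right]\right).$$

The second and third pools in the introduction have entropies $2$ and $\log_2(m+1)$. With $k=1$, both cost $\widetilde O(1/\varepsilon^2+m/\varepsilon)$.

### 3.3 Learning the predictors

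The algorithm behind Theorem 3.1(i) uses predictors suited to $\mathcal D$. They can instead be learned.

A *library* $\mathcal L$ is a closed set of rules for all differences $U_S-U_{S'}$ that includes full evaluation. Define $\Gamma_{\mathcal L}$ as we defined $\Gamma$, using only mixtures of rules in $\mathcal L$. Each rule determines several $[0,1]$-valued functions of the profile: its query count divided by $2m$, and its losses $(Z-\widehat Z)^2/4$. The library has *complexity at most $\ell$* if, on the support of $\mathcal D$, all these functions lie in the convex hull of at most $e^\ell$ functions into $[0,1]$.

**Theorem 3.3.** *Given $\mathcal L$ and $\ell\ge1$, there is an $(\varepsilon,\delta)$-correct algorithm with the following property. On every $\mathcal D$ for which $\mathcal L$ has complexity at most $\ell$, with probability at least $0.9$ its query count is*

$$O\left(\Lambda^3L\,\Gamma_{\mathcal L}+\frac{\Lambda m\sqrt{\ell L}}{\varepsilon}\right).$$

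The library of all rules has $\Gamma_{\mathcal L}=\Gamma$. Its complexity is at most $|\mathrm{supp}\,\mathcal D|\le2^m$, since every $[0,1]$-valued function is a mixture of indicators. Thus one algorithm attains the bound of Theorem 3.1(i) on all distributions, up to a term that grows only as $\widetilde O(1/\varepsilon)$ for fixed $m$ and becomes negligible as $\delta\to0$.

Smaller libraries reduce this term. For $k=1$, the rules that query $r$ candidates and predict the others by parities have complexity $O(r\log m)$. The parity pool therefore costs $\widetilde O(1/\varepsilon^2+m/\varepsilon)$ even when we do not know which candidate computes which parity. In general, some learning cost is necessary.

**Proposition 3.4.** *Let $k=1$, $\varepsilon\le2^{-9}$, and $\delta=1/100$. For every $(\varepsilon,\delta)$-correct algorithm, there is a distribution with $Q^*=\widetilde O(1/\varepsilon^2+m/\varepsilon)$ on which the algorithm uses $\Omega(m/\varepsilon^2)$ queries with probability at least $0.45$.*

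### 3.4 Multilevel greedy and its total query cost

The preceding algorithms may take exponential time. For an efficient method, we build the committee greedily and predict each candidate by a similar one.

Fix a current committee $S$ with $i=|S|$ and $\rho=1-v(S)$. Let $A_\Delta$ contain the candidates outside $S$ whose marginal gain is within $\Delta$ of the largest. Put $d_{ab}=\Pr[u_a\ne u_b\mid U_S=0]$, or $d_{ab}=0$ if $\rho=0$. Under these distances, let $W_\Delta$ be the weight of a minimum spanning tree of $A_\Delta$, and let $\bar d_\Delta$ be the diameter of $A_\Delta$.

**Theorem 3.5.** *A polynomial-time algorithm, given no information about $\mathcal D$, finds an addition within $\varepsilon$ of the largest marginal gain with probability at least $1-\delta$. On the same event, its total query count is*

$$O\left(\Lambda^2\log\frac{m\Lambda}\delta\ \sum_\Delta\left[\frac{\rho^2W_\Delta+i\rho\,\bar d_\Delta}{\Delta^2}+\frac{\rho|A_\Delta|+i}{\Delta}+m\right]\right),$$

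*where $\Delta$ ranges over the powers of two in $(\varepsilon,1]$ with $|A_\Delta|\ge2$. Making $k$ additions with parameters $\varepsilon/k$ and $\delta/k$ gives coverage at least $(1-1/e)\mathrm{OPT}_k-\varepsilon$ with probability at least $1-\delta$.*

Up to logarithms, this contains three earlier bounds.

1. With two possible additions and conditional gap $g$, only scales $\Delta\ge\rho g$ occur. This gives the bound $(2+i/\rho)d_{ab}/g^2$ of Neoh et al. (2026, Theorem 3.1).
2. Substituting $W_\Delta\le|A_\Delta|$ and $\bar d_\Delta\le1$ gives the cost of one step of their conditional greedy algorithm, whenever $\rho$ is at least the accuracy of that step.
3. For $S=\varnothing$, joining each candidate to its minimizer in (1) gives a spanning tree of every $A_\Delta$. Our bound is therefore no larger than (1).

The improvement can be nearly a factor of $m$. Suppose that $m-1$ identical candidates with success rate $1/2$ trail an independent best candidate by $\Delta$. Then (1) has order $m/\Delta^2$, whereas our bound is $\widetilde O(1/\Delta^2+m/\Delta)$. Given only upper bounds on disagreement, the spanning tree cannot be improved upon.

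**Proposition 3.6.** *Let $k=1$, and let $d\le1$ be a pseudometric on $C$ whose minimum spanning tree has weight $W$. Some distribution with $\Pr[u_a\ne u_b]\le d(a,b)$ for all $a,b$ has*

$$Q^*=\Omega\left(\left[\frac W{\varepsilon^2\log m}+\frac m\varepsilon\right]\log\frac1\delta\right).$$

## 4 Pairwise Feedback

To show that a competing committee has low value, an algorithm may use any of its rivals or a mixture of them. The strongest rival need not be the cheapest to use. The characterization must therefore include this choice.

**Definition 4.1.** A *certificate* consists of a committee $\widehat S\in\mathcal S_k$ and, for each $S\in\mathcal S_k$ and $y\in C$, a probability vector $\lambda_{S,y}$ on $C$. Its targets are

$$Z_{S,y}=G_{\widehat S,y}-\sum_{x\in C}\lambda_{S,y}(x)\,G_{S,x}.$$

It is *valid* if every target has mean at least $-\varepsilon$.

If all target means are at least $-t$, then $\theta(\widehat S)\ge\theta(S)-t$ for every $S$. A valid certificate always exists: take an optimal $\widehat S$ and the strongest rival of each $S$. Define

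$$\Gamma^{\rm pw}=\inf_{\text{valid certificates}}\ \sup_{\Delta\ge\varepsilon}\ \frac{\kappa(\{Z_{S,y}:\mathbb E Z_{S,y}\le\Delta\},\Delta)}{\Delta^2}.$$

**Theorem 4.2.** *For every distribution over rankings,*

$$Q^*_{2\varepsilon,\delta}=O\big(\Lambda^3L\,(\Gamma^{\rm pw}+B/\varepsilon)\big).$$

*If $\delta\le(2M)^{-4}$, then also*

$$Q^*_{\varepsilon,\delta}+B\log(2M)=\Omega\big(\Gamma^{\rm pw}\log(1/\delta)\big).$$

*A single $(2\varepsilon,\delta)$-correct algorithm attains the upper bound on every distribution with probability at least $0.9$, after $O(B\,m!/\varepsilon^2)$ preliminary queries.*

In the stated range of $\delta$, we have $L=O(\log(\Lambda/\delta))$. The bounds then match up to powers of $\log(1/\varepsilon)$, a factor of two in accuracy, and the term $B/\varepsilon$. The preliminary cost is large but does not depend on $\delta$. If the random ranking has entropy $H$, Lemma A.4 gives $\Gamma^{\rm pw}\le8kH/\varepsilon^2$. Appendix C proves the theorem.

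## 5 Conclusion

Dependence among candidates lowers the cost of selection to the extent that it lowers the cost of prediction on one task. This holds for every distribution and for both forms of feedback, within the factors stated above. With binary feedback, the savings that come from pairwise agreement are available in polynomial time.

We have not determined the exact logarithmic factors or the exact dependence on $k$ at constant confidence. It also remains open which richer libraries of predictors can be learned efficiently.

## A Selection and Prediction: General Tools

The results in this appendix hold for both forms of feedback. We use the following standard consequence of Chernoff's bounds. If $\widehat\mu$ averages $n$ independent variables in $[0,R]$ and $\mu=\mathbb E\widehat\mu$, then with probability at least $1-2e^{-x}$,

$$\widehat\mu\le2\mu+8Rx/n\qquad\text{and}\qquad\mu\le2\widehat\mu+8Rx/n.\tag{2}$$

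### A.1 Estimation with Untrusted Predictors

A rule is *exact* if its guesses are correct on every profile in $\Omega$. The following routine checks its predictors before using them, so poor predictors affect only its cost.

**Algorithm 1** Multilevel estimation

**Input:** targets $\mathcal Z$, accuracy $\eta$, error probability $\delta'$, an integer $J\ge0$ with $2^{-J}\ge\eta$, predictors $P_1,\dots,P_J$, and an exact rule $P_{J+1}$.

1. Set $x=\log(4|\mathcal Z|(J+1)/\delta')$. Let $P_0$ guess zero without querying.
2. For each $1\le j\le J$, run $P_j$ and the exact rule on $\lceil90\cdot2^jx\rceil$ fresh tasks. If, for some $j$, some target has empirical squared error above $3\cdot2^{-j}$, reset $J=0$ and let $P_1$ be the exact rule.
3. For each $1\le j\le J+1$, run $P_j$ and $P_{j-1}$ on the same $n_j=\lceil90(J+1)2^{-j}x/\eta^2\rceil$ fresh tasks. For each target, average the guess of $P_j$ minus the guess of $P_{j-1}$.
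4. For each target, return the sum of these averages.

**Lemma A.1.** *With probability at least $1-\delta'$, every estimate is within $\eta$ of the target's mean. If $\mathrm{err}(P_j)\le2^{-j}$ for all $j\le J$, then on the same event the query count is*

$$O\left(\frac{(J+1)x}{\eta^2}\sum_{j=1}^{J+1}2^{-j}\,\mathrm{cost}(P_j)+Bx\right).$$

*Proof.* Apply (2) with $R=4$ to every empirical error in step 2. Outside an event of probability $2|\mathcal Z|Je^{-x}$, a predictor with error at most $2^{-j}$ passes the check, and a predictor that passes has error at most $7\cdot2^{-j}$.

The predictors used in step 3 then satisfy $\mathrm{err}(P_j)\le7\cdot2^{-j}$ for $0\le j\le J+1$. A difference at level $j$ has second moment at most $2\,\mathrm{err}(P_j)+2\,\mathrm{err}(P_{j-1})\le42\cdot2^{-j}$. The expectations telescope, so each estimate is unbiased. Its variance is at most $\sum_j42\cdot2^{-j}/n_j\le42\eta^2/(90x)$. Its centered summands are independent and bounded by $4/n_j\le8\eta/(90x)$. By Bernstein's inequality, it errs by more than $\eta$ with probability at most $2e^{-x}$.

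For the cost, consider a run without the reset. The expected cost of step 3 is within the first term of the bound. So is that of step 2, because $2^j\le2^{-j}/\eta^2$ for $j\le J$ and $\sum_{j\le J}2^j\le4\cdot2^{-(J+1)}/\eta^2$. Each task costs at most $4B$, so (2) bounds the realized cost except with probability $2e^{-x}$. The failure probabilities sum to at most $\delta'$. □

### A.2 From an Algorithm to a Decision Tree

A *tilt* is a function $\phi:\Omega\to[-1/2,1/2]$ with $\mathbb E\phi=0$. It defines the distribution $\mathcal D_\phi=(1+\phi)\mathcal D$. The *history* $h$ of a task is the sequence of queries and answers on that task. Let $\bar\phi(h)$ be the mean of $\phi$ under $\mathcal D$, conditioned on the profiles consistent with $h$.

For a randomized decision tree $\Pi$ with final history $h$ on a task from $\mathcal D$, define

$$c(\Pi)=\mathbb E\min\{|h|,B\},\qquad I(\phi)=\mathbb E\,\bar\phi(h)^2.$$

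The second expression is a positive semidefinite quadratic form on all functions $\phi$.

An algorithm's *transcript* consists of its internal randomness, queries, answers, and output. Let $\mathbb P$ and $\mathbb P_\phi$ be its laws under $\mathcal D$ and $\mathcal D_\phi$. The next lemma summarizes the algorithm by one randomized tree, even if the algorithm revisits tasks and we condition on its output.

**Lemma A.2.** *Let $E$ be a transcript event on which the algorithm halts within $N\ge1$ queries, and let $\mathbb P(E)=e^{-a}$. There is a randomized decision tree $\Pi$ with $c(\Pi)\le2+2Ba/N$ such that, for every tilt $\phi$ and transcript event $F$,*

$$\mathbb P(F\mid E)\log\frac1{\mathbb P_\phi(F)}\le2a+\log2+2N\,I(\phi).\tag{3}$$

*Proof.* Number the tasks in the order in which they are first queried. Given any partial transcript, the profiles are independent, and each has law $\mathcal D$ conditioned on its own history. Hence the answer to query $q$ on a task with history $h$ has a law $r(\cdot\mid h,q)$ that depends on nothing else. On $E$, let $h_1,\dots,h_N$ be the final histories, some possibly empty. Then

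$$\frac{d\mathbb P_\phi}{d\mathbb P}=\prod_{t=1}^N\big(1+\bar\phi(h_t)\big).\tag{4}$$

**Constructing the tree.** Put $\widetilde{\mathbb P}=\mathbb P(\cdot\mid E)$. Let $\widetilde p$ be the law of $h_t$ under $\widetilde{\mathbb P}$, for an independent uniform $t\in[N]$. Factor $\widetilde p$ sequentially. After a prefix $h$, it chooses the next query, or stops, according to some law $\pi(\cdot\mid h)$. It then draws the answer from some law $\widetilde r(\cdot\mid h,q)$.

Let $\Pi$ follow $\pi$ on a real task, stopping at any prefix that $\widetilde p$ never reaches. Drawing all its choices in advance expresses $\Pi$ as a finite mixture of deterministic trees. Let $p$ be the law of its final history.

**Comparing the history laws.** The laws $\widetilde p$ and $p$ choose queries in the same way. Therefore

$$N\,\mathrm{KL}(\widetilde p\,\|\,p)=\sum_{h,q}N\widetilde p(h,q)\,\mathrm{KL}\big(\widetilde r(\cdot\mid h,q)\,\|\,r(\cdot\mid h,q)\big),$$

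where $\widetilde p(h,q)$ is the probability that a history begins with $h$ followed by query $q$.

The weight $N\widetilde p(h,q)$ is the expected number of steps, under $\widetilde{\mathbb P}$, at which the algorithm asks $q$ on a task with history $h$. At each such step, consider the $\widetilde{\mathbb P}$-law of the answer given the internal randomness and all earlier answers. The weighted average of these laws is $\widetilde r(\cdot\mid h,q)$. By convexity, the displayed sum is at most the expected sum of their divergences from $r$. By the chain rule, this is at most $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)=a$. The variational inequality for relative entropy now gives, for every function $f$ of the history,

$$\mathbb E_{\widetilde p}f\le a/N+\log\mathbb E_pe^f.\tag{5}$$

**Cost.** Take $f=-\min\{|h|,B\}/B$. We have $\mathbb E_{\widetilde p}|h|\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. Thus (5) gives $-1/B\le a/N-c(\Pi)/(2B)$, which is the cost bound.

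**Information.** Take $f=-\log(1+\bar\phi)$. We have $\mathbb E_p\bar\phi=0$, and $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$. Thus (5) gives $\mathbb E_{\widetilde p}f\le a/N+2I(\phi)$. By (4),

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_\phi)=a+N\,\mathbb E_{\widetilde p}f\le2a+2N\,I(\phi).$$

By data processing, the left side is at least $\widetilde{\mathbb P}(F)\log(1/\mathbb P_\phi(F))-\log2$. This proves (3). □

### A.3 From a Decision Tree to a Predictor

We now show that a tree that detects every consequential tilt becomes an accurate predictor when it is repeated on one task.

**Lemma A.3.** *Fix a finite mixture $\Pi$ of decision trees and $b,\beta>0$. Suppose that every tilt with $I(\phi)\le\beta$ satisfies $|\mathbb E[\phi Z]|\le b$ for all $Z\in\mathcal Z$. Then, for every $\alpha\ge16b$,*

$$\alpha\,\mathrm{Pred}(\mathcal Z,\alpha)\le24\,b^2c(\Pi)/\beta.$$

*Proof.* Draw deterministic trees $T_1,T_2,\dots$ independently from $\Pi$. Let $\mathcal F_n$ be the common refinement of the leaf partitions of the first $n$ trees. Fix $Z\in\mathcal Z$. With the trees held fixed, put

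$$R_n=Z-\mathbb E[Z\mid\mathcal F_n],\qquad e_n=\|R_n\|^2,$$

where the norm is that of $L^2(\mathcal D)$, and set $R_n=0$ off the support. Then $|R_n|\le2$, $\mathbb ER_n=0$, and $\mathbb E[R_nZ]=e_n$.

Suppose that $e_n\ge8b$. Then $\phi=2bR_n/e_n$ is a tilt with $\mathbb E[\phi Z]=2b$, so $I(\phi)>\beta$. With $\gamma=\beta/(4b^2)$, this says

$$I(R_n)>\gamma e_n^2.\tag{6}$$

The partition $\mathcal F_{n+1}$ refines both $\mathcal F_n$ and the leaves of $T_{n+1}$. Orthogonality therefore gives

$$e_n-e_{n+1}=\big\|\mathbb E[R_n\mid\mathcal F_{n+1}]\big\|^2\ge\big\|\mathbb E[R_n\mid\text{leaf of }T_{n+1}]\big\|^2.$$

The mean of the right side over $T_{n+1}$ is $I(R_n)$.

Let $w_n$ be the mean of $e_n\mathbf 1\{e_n\ge8b\}$ over the trees. Since $e_n$ never increases, (6) and Jensen's inequality give $w_{n+1}\le w_n-\gamma w_n^2$. While these values are positive, $1/w_{n+1}\ge1/w_n+\gamma$. Hence $w_n\le1/(\gamma n)$.

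Take $n=\lceil2/(\gamma\alpha)\rceil$. Run $T_1,\dots,T_n$ on one task and guess $\mathbb E[Z\mid\mathcal F_n]$. The error is at most $8b+\alpha/2\le\alpha$. Neither $n$ nor the trees depend on $Z$, so the same queries serve all targets. If the trees request more than $B$ queries, reveal the profile and simulate the rest. This keeps the depth at most $2B$ and the cost at most $2n\,c(\Pi)$.

It remains to bound $n$. If every target has variance at most $\alpha$, then $\mathrm{Pred}(\mathcal Z,\alpha)=0$. Otherwise some target has $e_0>\alpha$, and (6) gives $\gamma e_0^2<I(R_0)\le e_0$. Then $\gamma\alpha<1$, so $n\le3/(\gamma\alpha)$. The cost is at most $6c(\Pi)/(\gamma\alpha)$, as claimed. □

We use the two lemmas together. For the tree of Lemma A.2, let

$$\Phi=\{\text{tilts }\phi:\ I(\phi)\le\log(1/\delta)/(50N)\}.$$

This set is compact, convex, and symmetric about zero. If $|\mathbb E[\phi Z]|\le4\Delta$ for all $\phi\in\Phi$ and $Z\in\mathcal Z$, then Lemma A.3 with $b=4\Delta$ gives

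$$\kappa(\mathcal Z,\Delta)\,\Delta^{-2}\log(1/\delta)=O(N+Ba).\tag{7}$$

### A.4 Prediction from Entropy

**Lemma A.4.** *Let $\mathcal Q$ be a set of queries whose answers have joint entropy $H$. Suppose that every target is a convex combination of differences of two Boolean functions, each depending on at most $k$ queries in $\mathcal Q$. Then $\kappa(\mathcal Z,\Delta)\le8kH$.*

*Proof.* Prediction is free for $\alpha\ge1$. For $\alpha<1$, put $\tau=\alpha/(8k)$. While some query in $\mathcal Q$ has both answers of conditional probability above $\tau$, ask the first such query.

Each query asked has conditional entropy at least $2\tau$, and the final history has entropy at most $H$. By the chain rule, the expected number of queries is at most $H/(2\tau)=4kH/\alpha$. Enforcing depth $2B$ as above at most doubles this.

At the end, evaluate the Boolean functions at the most likely answer to each query. A difference is wrong with probability at most $2k\tau$, so its mean squared error is at most $8k\tau=\alpha$. Convexity extends this bound to the targets. □

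## B Binary Feedback: Proofs

### B.1 Proof of Theorem 3.1

**Upper bound.** Start with all committees active and $\Delta=1$. While $\Delta>\varepsilon$ and at least two committees are active, run the following phase.

1. Use Algorithm 1 to estimate all coverage differences between active committees, with $\eta=\Delta/4$ and $\delta'=\delta/\Lambda$. The exact rule queries all members of active committees.
2. Delete each committee whose estimated deficit to some active committee exceeds $\Delta/4$.
3. Halve $\Delta$.

Return any active committee, or an arbitrary committee if none remains.

With probability at least $1-\delta$, the conclusion of Lemma A.1 holds in every phase. On this event, optimal committees are never deleted, and every survivor of phase $\Delta$ is within $\Delta/2$ of optimal. Thus phase $\Delta$ starts with an active set contained in $\mathcal A_\Delta$, and the output is within $\varepsilon$ of optimal. This argument holds on every distribution and for every choice of predictors.

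To make the algorithm fast on $\mathcal D$, let $J$ be the largest nonnegative integer with $2^{-J}\ge64\Delta$, or zero if there is none. Let $P_j$ be a cheapest predictor with error at most $2^{-j}$ for the differences within $\mathcal A_\Delta$. It guesses zero for any other target. On the event above,

$$\sum_{j=1}^{J+1}2^{-j}\mathrm{cost}(P_j)\le J\kappa_\Delta+64\Delta\,m_\Delta.$$

Each phase therefore costs $O(\Lambda^2L\Gamma+mL)$. There are at most $\Lambda$ phases, and the scale $\Delta=1$ shows that $\Gamma\ge m$. This proves (i).

**The prediction term.** Take a correct algorithm that halts within $N=Q^*$ queries with probability at least $1/2$, and let $E$ be this event. Apply Lemma A.2, with $a\le\log2$. By (7), it suffices to prove

$$|\mathbb E[\phi(U_S-U_{S'})]|\le4\Delta\qquad\text{for all }\phi\in\Phi\text{ and }S,S'\in\mathcal A_\Delta.$$

Suppose instead that $\mathbb E[\phi(U_S-U_{S'})]>4\Delta$. Then every $T\in\mathcal S_k$ satisfies

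$$\mathbb E[\phi(U_S-U_T)]>2\Delta\qquad\text{or}\qquad\mathbb E[-\phi(U_{S'}-U_T)]>2\Delta.$$

Under $\mathcal D$, both $S$ and $S'$ trail $T$ by at most $\Delta$. In the first case, $S$ beats $T$ by more than $\Delta\ge\varepsilon$ under $\mathcal D_\phi$. In the second, $S'$ does so under $\mathcal D_{-\phi}$.

Thus every output is wrong under one of the two tilts. For one sign, the event $F$ that the output is wrong under that tilt has $\mathbb P(F\mid E)\ge1/2$. Correctness bounds its probability under the tilt by $\delta$. Inequality (3) gives

$$\tfrac12\log(1/\delta)\le3\log2+\tfrac1{25}\log(1/\delta),$$

which is false for $\delta\le1/100$. This proves (ii).

**The cost of direct checks.** Define $s$ by $1-s=(\rho^*-3\varepsilon/2)/(\rho^*+\Delta)$. Since $\rho^*\ge2\varepsilon$ and $\Delta\ge\varepsilon$, we have $1/(1-s)\le1+10\Delta/\rho^*$.

Fix a candidate $c$ that appears in $\mathcal A_\Delta$. Form $\mathcal D_c$ by drawing from $\mathcal D$ and independently setting $u_c=1$ with probability $s$. Some committee containing $c$ now has coverage at least $1-(1-s)(\rho^*+\Delta)=\mathrm{OPT}_k+3\varepsilon/2$. Committees omitting $c$ keep their coverage, so all of them are wrong answers under $\mathcal D_c$.

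Put $n_0=\rho^*\log(1/\delta)/(20\Delta)$. Let $F_c$ be the event that the algorithm halts, omits $c$, and has queried $c$ on at most $n_0$ tasks. A task history that does not involve $c$ has the same probability under both distributions. Any other history retains at least a $1-s$ fraction of its probability under $\mathcal D_c$. Hence

$$\mathbb P(F_c)\le(1-s)^{-n_0}\delta\le\sqrt\delta\le0.1.$$

By Markov's inequality, with probability at least $2/3$, at most $0.3m_\Delta$ of these events occur. This event intersects $E$. On the intersection, at least $0.7m_\Delta-k\ge m_\Delta/5$ candidates receive more than $n_0$ queries. Thus $N\ge m_\Delta n_0/5$, proving (iii). □

Corollary 3.2 follows from part (i) and Lemma A.4.

### B.2 Proof of Theorem 3.3

First evaluate $n=\lceil\sqrt{\ell L}/\varepsilon\rceil$ tasks in full, and put $\sigma=32(\ell+4)/n$. Apply (2) with $x=\ell+4$ to the functions that define the library's complexity. The resulting inequalities are preserved by convex combinations. Thus, with probability at least $0.96$, every mixture of library rules satisfies, for every target,

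$$\mathrm{err}\le2\,\widehat{\mathrm{err}}+\sigma,\qquad\mathrm{cost}\le2\,\widehat{\mathrm{cost}}+m\sigma.$$

The same inequalities hold with true and empirical values exchanged.

Run the elimination algorithm of Appendix B.1. In phase $\Delta$, let $J$ be the largest nonnegative integer with $2^{-J}\ge\max\{512\Delta,8\sigma\}$, or zero if there is none. Choose $P_j$ to minimize empirical cost among library mixtures with empirical error at most $\frac382^{-j}$ on the active differences. Full evaluation is feasible, and correctness holds for any choice of predictors.

On the event above, $\mathrm{err}(P_j)\le\frac342^{-j}+\sigma\le2^{-j}$. Write $\kappa^{\mathcal L}_\Delta$ for the library version of $\kappa_\Delta$. Since $2^{-j}/8\ge64\Delta$, some library mixture $P$ has error at most $2^{-j}/8$ on the differences within $\mathcal A_\Delta$ and cost at most $8\cdot2^j\kappa^{\mathcal L}_\Delta$. This mixture is empirically feasible, so $\mathrm{cost}(P_j)\le4\,\mathrm{cost}(P)+3m\sigma$. Consequently,

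$$\sum_{j=1}^{J+1}2^{-j}\mathrm{cost}(P_j)=O\big(J\kappa^{\mathcal L}_\Delta+\Delta m_\Delta+m\sigma\big).$$

By Lemma A.1, the first two terms contribute $O(\Lambda^3L\Gamma_{\mathcal L})$ queries over all phases. The third contributes $O(\Lambda Lm\sigma/\varepsilon^2)=O(\Lambda m\sqrt{\ell L}/\varepsilon)$, which also covers the $mn$ preliminary queries. All required events hold with probability at least $0.96-\delta\ge0.9$. □

### B.3 Proof of Proposition 3.4

Consider independent fair outcomes. At a leaf that has not queried $c\ne1$, the target $u_c-u_1$ has conditional variance at least $1/4$. A predictor with error at most $1/8$ must therefore query each such $c$ with probability at least $1/2$. Hence $\kappa_\varepsilon\ge(m-1)/16$, and Theorem 3.1 gives $Q^*=\Omega(m/\varepsilon^2)$. Let $N=Q^*-1$, which is positive by part (iii) and polynomial in $m/\varepsilon$ by part (i). On this distribution, the given algorithm halts within $N$ queries with probability below $1/2$.

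Now draw a list of $10N^2$ independent uniform profiles, and let $\mathcal D$ choose a uniform entry. With probability at least $0.95$, the first $N$ tasks use distinct positions in the list. Conditional on this event, and averaging over the list, their profiles are independent and uniform. For some list, the probability of halting within $N$ queries is therefore below $0.55$. Its distribution has entropy $O(\log(m/\varepsilon))$, so Corollary 3.2 completes the proof. □

### B.4 Proof of Theorem 3.5

Run the elimination algorithm on possible additions, with targets $Z_{ab}=(1-U_S)(u_a-u_b)$. Their means are differences of marginal gains, and $e_{ab}:=\mathbb EZ_{ab}^2=\rho d_{ab}$. The exact rule tests $S$ and, after a miss, queries all active candidates. In phase $\Delta$, its cost is at most $i+\rho|A_\Delta|$. Assign error probability $\delta/(2\Lambda)$ to each call of Algorithm 1 and to each preliminary sample below.

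**Choosing representatives.** At the start of the phase, run the exact rule on $O(\Delta^{-1}\log(m\Lambda/\delta))$ tasks. By (2), the cost of this sample is within the claimed bound, and all active pairs satisfy

$$e_{ab}\le2\widehat e_{ab}+\Delta/32,\qquad\widehat e_{ab}\le2e_{ab}+\Delta/32.$$

Define $J$ by $2^{-J}=\Delta$. For each $1\le j\le J$, greedily choose a maximal set $R_j$ of active candidates with $\widehat e_{ab}>2^{-j}/16$ for all distinct $a,b\in R_j$. Every active $a$ then has a representative $a'\in R_j$ with $\widehat e_{aa'}\le2^{-j}/16$.

The predictor $P_j$ guesses $Z_{a'b'}$ for $Z_{ab}$. Since $Z_{ab}-Z_{a'b'}=Z_{aa'}-Z_{bb'}$, its error is at most

$$2e_{aa'}+2e_{bb'}\le4\left(\tfrac18+\tfrac1{32}\right)2^{-j}\le2^{-j}.$$

**Counting queries.** If $|R_j|=1$, every guess is zero and no query is needed. Otherwise $P_j$ tests $S$ and queries $R_j$ after a miss, at cost at most $i+\rho|R_j|$.

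Distinct representatives satisfy $\rho d_{ab}>2^{-j}/64$, so $2^{-j}\le64\rho\bar d_\Delta$. Traverse each edge of a minimum spanning tree of $A_\Delta$ twice, and shortcut this walk to a cycle through $R_j$. The triangle inequality gives $|R_j|2^{-j}/64\le2\rho W_\Delta$. Therefore

$$2^{-j}\mathrm{cost}(P_j)\le64\,i\rho\bar d_\Delta+128\,\rho^2W_\Delta.$$

Lemma A.1 now gives the query bound. Every step takes time polynomial in $m$, $1/\varepsilon$, and $\log(1/\delta)$.

**Coverage.** Let $S_i$ be the committee after $i$ additions, each made to accuracy $\varepsilon/k$. As in Nemhauser et al. (1978), submodularity gives

$$\mathrm{OPT}_k-v(S_{i+1})\le(1-1/k)\big(\mathrm{OPT}_k-v(S_i)\big)+\varepsilon/k.$$

Iterating $k$ times proves the coverage guarantee. □

### B.5 Proof of Proposition 3.6

Order the candidates as $c_1,\dots,c_m$, each time choosing one farthest from those already listed. For $j\ge2$, let $t_j$ be the distance from $c_j$ to its nearest predecessor. These distances do not increase, and $W\le\sum_{j\ge2}t_j$. Hence some $n\ge2$ satisfies $(n-1)t_n\ge W/(1+\log m)$. Put $t=t_n$. The points $c_1,\dots,c_n$ are at mutual distance at least $t$, so the open balls of radius $t/2$ around them are disjoint.

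Draw a fair bit $X$ and independent uniform variables $\xi_1,\dots,\xi_n\in[0,1]$. For $c$ in the ball around $c_j$, set

$$u_c=X\oplus\mathbf 1\{\xi_j<t/2-d(c,c_j)\}.$$

Set $u_c=X$ outside the balls. Two candidates outside the balls never disagree. If $a$ lies in ball $j$, then $\Pr[u_a\ne u_b]$ is at most

- $|d(a,c_j)-d(b,c_j)|$, when $b$ lies in the same ball;
- $t-d(a,c_j)-d(b,c_{j'})$, when $b$ lies in another ball $j'$;
- $t/2-d(a,c_j)$, when $b$ lies in no ball.

Each bound is at most $d(a,b)$ by the triangle inequality.

All success rates equal $1/2$, so Theorem 3.1(iii) gives $Q^*=\Omega((m/\varepsilon)\log(1/\delta))$. If $t<512\varepsilon$, then $(n-1)t/\varepsilon^2\le512m/\varepsilon$, and we are done.

Otherwise, consider a leaf with no query in ball $j\ge2$. At that leaf, $\xi_j$ is still uniform and independent of the other variables. Thus $u_{c_j}-u_{c_1}$ has conditional variance at least $(t/2)(1-t/2)\ge t/4$. A predictor with error at most $t/8$ must query each of these $n-1$ balls with probability at least $1/2$. Hence $\kappa_\varepsilon\ge(n-1)t/16$, and Theorem 3.1(ii) completes the proof. □

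## C Pairwise Feedback: Proof of Theorem 4.2

**Lower bound.** Take a correct algorithm that halts within $N=Q^*_{\varepsilon,\delta}$ queries with probability at least $1/2$. For some $\widehat S$, the event $E$ that it does so and returns $\widehat S$ has probability at least $1/(2M)$. Apply Lemma A.2, with $a\le\log(2M)$.

The committee $\widehat S$ is within $\varepsilon$ of optimal under $\mathcal D_\phi$ for every $\phi\in\Phi$. Otherwise $\mathbb P_\phi(E)\le\delta$, and (3) with $F=E$ would give

$$\log(1/\delta)\le3\log(2M)+\tfrac1{25}\log(1/\delta),$$

contradicting $\delta\le(2M)^{-4}$. It follows that, for every $S$ and $y$,

$$\min_{\phi\in\Phi}\ \max_\lambda\ \mathbb E\Big[(1+\phi)\Big(G_{\widehat S,y}-\sum_x\lambda(x)G_{S,x}\Big)\Big]\ge-\varepsilon.$$

The expectation is affine in each of $\phi$ and $\lambda$, and both range over compact convex sets. By the minimax theorem, one vector $\lambda_{S,y}$ satisfies the inequality for all $\phi\in\Phi$.

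Taking $\phi=0$ shows that these vectors form a valid certificate. The symmetry of $\Phi$ gives $|\mathbb E[\phi Z_{S,y}]|\le\mathbb EZ_{S,y}+\varepsilon$. For $\Delta\ge\varepsilon$ and targets of mean at most $\Delta$, this is at most $2\Delta$. Applying (7) at every scale proves the lower bound.

**The algorithm.** We give an algorithm that receives an arbitrary distribution $\widehat{\mathcal D}$ as advice. Use the scales $\Delta=2^i\varepsilon$ for $0\le i<\Lambda$. Let $J_\Delta$ be the largest nonnegative integer with $2^{-J_\Delta}\ge128\Delta$, or zero if there is none.

A *plan* consists of a certificate, an assignment of its targets to scales, and predictors $P_{\Delta,j}$, for $1\le j\le J_\Delta$, of the targets at each scale. Its *price* is

$$\sum_\Delta\Delta^{-2}\sum_{j=1}^{J_\Delta}2^{-j}\mathrm{cost}(P_{\Delta,j}).$$

A plan is *admissible* if, under $\widehat{\mathcal D}$, every target at scale $\Delta$ has mean at least $3\Delta/8-2\varepsilon$ and every $P_{\Delta,j}$ has error at most $\frac342^{-j}$.

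Choose an admissible plan whose price under $\widehat{\mathcal D}$ is within one of the infimum. At each nonempty scale, run Algorithm 1 with $\eta=\Delta/8$ and $\delta'=\delta/(2\Lambda)$, using sorting as the exact rule. Return $\widehat S$ if, at every scale, every estimate is at least $\Delta/8-2\varepsilon$. If this test fails, or no plan is admissible, sort $O(L/\varepsilon^2)$ fresh tasks and return an empirical maximizer of $\theta$.

When the estimates are accurate and the test passes, all target means are at least $-2\varepsilon$. By Hoeffding's inequality, the fallback errs with probability at most $\delta/2$. The algorithm is therefore $(2\varepsilon,\delta)$-correct for any advice.

**Query cost.** Suppose that $\widehat{\mathcal D}$ is within total variation distance $\varepsilon/100$ of $\mathcal D$. Passing between the two distributions changes target means by at most $\varepsilon/50$, errors by at most $\varepsilon/25$, and prices by $O(B/\varepsilon)$.

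Take a valid certificate within one of the infimum that defines $\Gamma^{\rm pw}$. Assign each target to the smallest scale $\Delta\ge\mathbb EZ$. Then $\mathbb EZ\ge\Delta/2-2\varepsilon$. Use cheapest predictors with error at most $2^{-j}/2$, noting that $2^{-j}/2\ge64\Delta$. This plan is admissible, and its true price is $O(\Lambda^2(\Gamma^{\rm pw}+1))$.

The chosen plan thus has true price $O(\Lambda^2(\Gamma^{\rm pw}+1)+B/\varepsilon)$. Its true errors are at most $2^{-j}$, and its true means at scale $\Delta$ are at least $\Delta/4-2\varepsilon$. By Lemma A.1, with probability at least $1-\delta/2$ it passes the test after

$$O\Big(\Lambda L\Big[\text{price}+\sum_\Delta B/\Delta\Big]\Big)=O\big(\Lambda^3L(\Gamma^{\rm pw}+B/\varepsilon)\big)$$

queries. Taking $\widehat{\mathcal D}=\mathcal D$ proves the bound on $Q^*_{2\varepsilon,\delta}$.

For a single algorithm, let $\widehat{\mathcal D}$ be the empirical distribution of $n$ sorted tasks. Its expected total variation distance from $\mathcal D$ is at most $\frac12\sqrt{m!/n}$. By Markov's inequality, $n=O(m!/\varepsilon^2)$ makes the distance at most $\varepsilon/100$ with probability at least $0.95$. This proves the last claim. □
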